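# OPTIMAL ACCELERATION OF RELAXATION METHODS WITH PRESCRIBED RELAXATION FACTORS FOR NON-HERMITIAN POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A=I-F-G$, with $F$ Hermitian, $G$ skew-Hermitian, and $\mathrm{diag}(F+G)=\mathbf 0$. Suppose that only the bounds $\sigma(F)\subseteq[\alpha,\beta]$ and $\|G\|\le\rho$ are known, where $\alpha<0<\beta<1$ and $\rho>0$. For the Hermitian splitting of $A$, Eiermann, Niethammer, and Varga showed that the relaxation factor $\omega=1$ is strictly best when polynomial acceleration is based on a rectangle enclosing the eigenvalues.

This paper considers all methods that form linear combinations of vectors and alternate a solve with $I-\omega_1F$ and a solve with $I-\omega_2G$, a vanishing factor standing for a product with $F$ or $G$. For every fixed real pair with $1/\alpha<\omega_1<1/\beta$, the smallest worst-case asymptotic convergence factor is determined, and a stationary method attaining it is constructed. For the Hermitian splitting with $0<\omega<1/\beta$, this factor is smaller than that of the rectangle whenever $\omega\ne1$, and the optimal values of $\omega$ fill an explicit interval around $1$. For the skew-Hermitian splitting, the optimal $\omega$ is unique.

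A convection-diffusion problem shows that the gain in the guaranteed rate of convergence can be arbitrarily large.

**Key words.** non-Hermitian linear systems, relaxation methods, Hermitian splittings, skew-Hermitian splittings, optimal convergence factors

**AMS(MOS) subject classification.** 65F10

## 1. Introduction.

Consider the linear system

$$A\mathbf x=\mathbf x-B\mathbf x=\mathbf b\qquad(B\in\mathbb C^{n,n},\ \mathrm{diag}(B)=\mathbf 0),\tag{1.1}$$

and put $F:=(B+B^*)/2$, $G:=(B-B^*)/2$, and $H:=I-F$. Throughout, $\alpha<0<\beta<1$ and $\rho>0$ are fixed, norms are Euclidean, and $\mathcal A$ is the class of all matrices $A$ in (1.1), of any order, with

$$\sigma(F)\subseteq[\alpha,\beta],\qquad\|G\|\le\rho.\tag{1.2}$$

Thus $\sigma(H)\subseteq[\mu,\nu]$, where $\mu:=1-\beta$ and $\nu:=1-\alpha$. The *Hermitian* and *skew-Hermitian splittings* lead, respectively, to the relaxation methods of Niethammer and Varga [13],

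$$(I-\omega F)\mathbf x_m=\{(1-\omega)I+\omega G\}\mathbf x_{m-1}+\omega\mathbf b,\tag{1.3}$$

$$(I-\omega G)\mathbf x_m=\{(1-\omega)I+\omega F\}\mathbf x_{m-1}+\omega\mathbf b.\tag{1.4}$$

For $0<\omega<1/\beta$, the eigenvalues of the iteration matrix of (1.3) lie in a rectangle $\Omega_\omega$. Its real parts range between $(1-\omega)/(1-\omega\alpha)$ and $(1-\omega)/(1-\omega\beta)$, and its imaginary parts between $\pm\omega\rho/(1-\omega\beta)$. For a continuum $\Omega\not\ni1$ with connected complement, the best convergence factor that $k$-step methods can guarantee from the enclosure $\Omega$ is $\kappa(\Omega)=1/|\Phi(1)|$. Here $\Phi$ maps the exterior of $\Omega$ conformally onto that of the unit disk and fixes $\infty$ (cf. [6, Thm. 11]). Eiermann, Niethammer, and Varga [7, Thm. 1] proved that

$$\kappa(\Omega_\omega)>\kappa(\Omega_1)=\frac{\rho}{\mu+\sqrt{\mu^2+\rho^2}}\qquad\left(0<\omega<\frac{2\mu}{1+\rho^2-\beta^2},\ \ \omega\ne1\right).\tag{1.5}$$

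The choice $\omega=1$ also underlies the Krylov methods of Concus and Golub [5] and Widlund [14] (cf. [9] for recent work). It requires solves with $H$, which may be very ill conditioned. The HSS iteration of Bai, Golub, and Ng [2] solves with shifts of both $H$ and $G$, and its best shift gives the bound $(\sqrt\nu-\sqrt\mu)/(\sqrt\nu+\sqrt\mu)$. Chen and Wei [4] avoid the Hermitian solve and prove the factor $(1+\sqrt{\mu/\nu})^{-1}$ for the squared error. Without any solves, $O(\sqrt{\nu/\mu}+\rho/\mu)$ steps per digit suffice (cf. [4], [10]). For sums of two convex functions, Briceño-Arias and Roldán [3] found the sharp factor of a Peaceman–Rachford scheme with optimized parameters.

These results leave open how fast one can converge with a *prescribed* relaxation factor. To make this question precise, fix $\omega_1\in(1/\alpha,1/\beta)$ and $\omega_2\in\mathbb R$, and set

$$\hat F:=(I-\omega_1F)^{-1}F,\qquad\hat G:=(I-\omega_2G)^{-1}G,\qquad\chi:=\frac{1-\omega_1\alpha}{1-\omega_1\beta}.\tag{1.6}$$

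Since $(I-\omega_1F)^{-1}=I+\omega_1\hat F$, applying $\hat F$ amounts to one solve if $\omega_1\ne0$ and to one product if $\omega_1=0$. The same holds for $\hat G$. For $\omega_1\ge0$, the number $\chi$ bounds the condition number of $I-\omega_1F$.

In each step, an *alternating method* applies $\hat F$ to one vector and then $\hat G$ to one vector. These vectors, and the iterate $\mathbf x_m$ of step $m$, are linear combinations of $\mathbf b$ and the results obtained so far. The coefficients may depend on $A$ and $\mathbf b$ in any way. We define

$$\kappa(\omega_1,\omega_2):=\inf\ \limsup_{m\to\infty}\left[\sup_{A\in\mathcal A,\ \mathbf b\ne\mathbf 0}\frac{\|A^{-1}\mathbf b-\mathbf x_m\|}{\|\mathbf b\|}\right]^{1/m},\tag{1.7}$$

the infimum being taken over all alternating methods. With starting vector $\mathbf 0$, the $k$-step and Krylov accelerations of (1.3) are alternating methods for $(\omega,0)$, and those of (1.4) are alternating methods for $(0,\omega)$. The HSS iteration with shift $a>0$ belongs to $(1/(1+a),1/a)$.

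In §2 we determine (1.7) for all such pairs; we know of no earlier determination of this function. The upper bound uses filtered quadratic inequalities in the manner of Lessard, Recht, and Packard [11]. Its two conditions (2.7) were suggested by the Schwarz lemma of Abouhajar, White, and Young [1] (cf. [15] for the link between interpolation and the design of iterations). The lower bound develops the classical argument that each step reaches only one link further along a chain, which gives the Chebyshev bounds for a single operator (cf. Nemirovsky [12] for such bounds). In §3 we sharpen (1.5), and we find that $\omega=1$ is only one of an interval of optimal factors. The skew-Hermitian splitting is treated in §4, and a model problem in §5.

## 2. The optimal convergence factor.

For $0\le\eta<\mu$ and $t\in\{\mu,\nu\}$, let

$$e_+:=\frac{\nu-\eta}{\mu-\eta},\qquad e_-:=\frac{\rho^2+\nu\eta}{\rho^2+\mu\eta},\qquad n_t:=\frac{\rho^2+t\eta}{t-\eta},\qquad\varepsilon_t:=\frac{\eta(t-\eta)}{\rho^2+\eta^2}.\tag{2.1}$$

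Let $s_t$ be the positive solution of

$$(1+\varepsilon_t)/s-\varepsilon_ts=\omega_2t,\tag{2.2}$$

with $s_t:=\infty$ if $\eta=0$ and $\omega_2\le0$. We consider the five functions of $\eta$

$$u_1:=\sqrt{e_+/\chi},\quad u_2:=\sqrt{\chi/e_-},\quad u_3:=\sqrt{e_+/e_-},\quad u_4:=s_\mu,\quad u_5:=1/s_\nu.$$

**THEOREM 1.** *For $1/\alpha<\omega_1<1/\beta$ and $\omega_2\in\mathbb R$,*

$$\kappa(\omega_1,\omega_2)=r:=\frac{q-1}{q+1},\qquad\text{where}\quad q:=\min_{0\le\eta<\mu}\ \max_{1\le j\le5}u_j(\eta).\tag{2.3}$$

*The stationary alternating method (2.9) below satisfies $\|A^{-1}\mathbf b-\mathbf x_m\|\le Cr^m\|\mathbf b\|$ for all $A\in\mathcal A$, where $C$ depends only on $\alpha,\beta,\rho,\omega_1,\omega_2$.*

The minimum exists because the $u_j$ are continuous with values in $[0,\infty]$ and $u_1\to\infty$ as $\eta\to\mu$. Also $q>1$, since $u_3^2=n_\mu/n_\nu>1$. For the rest of this section, $\eta$ is a minimizer. We shall use the function $\Psi(\theta,v):=(\theta-v)/(\rho^2+\theta v)$. For $\theta>0$ and $v\ge0$, it increases strictly in $\theta$ and decreases strictly in $v$. From $\rho^2+\eta n_t=t(\rho^2+\eta^2)/(t-\eta)$ we obtain the algebraic identity

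$$t\,\Psi(n_t/s,\eta s)=(1+\varepsilon_t)/s-\varepsilon_ts.\tag{2.4}$$

We first construct the method. The largest of $e_-,e_+,\chi$ is at most $q^2$ times the smallest. Let $\theta_1$ be the geometric mean of these two, and put $\gamma_1:=(\theta_1-\chi)/(\theta_1+\chi)$, so that $|\gamma_1|\le r$. Next, $u_3,u_4,u_5\le q$ and (2.4) give

$$n_\mu/q\le qn_\nu,\qquad\Psi(n_\mu/q,\eta q)\le\omega_2\le\Psi(qn_\nu,\eta/q).\tag{2.5}$$

By continuity, there are $\theta_2\in[n_\mu/q,qn_\nu]$ and $\gamma_2\in[-r,r]$ with $\Psi(\theta_2,v_2)=\omega_2$, where $v_2:=\eta(1+\gamma_2)/(1-\gamma_2)$. These choices ensure that

$$[e_-,e_+]\subseteq[\theta_1/q,q\theta_1],\qquad[n_\nu,n_\mu]\subseteq[\theta_2/q,q\theta_2].\tag{2.6}$$

With $\lambda_1:=1$ and $\lambda_2:=(\nu-\mu)/(r(\rho^2+\eta^2))$, define linear forms in $(x,y)\in\mathbb R^2$ by

$$a_1:=y-\mu x,\quad c_1:=\nu x-y,\quad a_2:=\eta x-y,\quad c_2:=\rho^2x+\eta y,$$

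$$f_j:=\tfrac12\sqrt{\lambda_j/\theta_j}\,(\theta_ja_j+c_j),\qquad g_j:=\tfrac12\sqrt{\lambda_j/\theta_j}\,(\theta_ja_j-c_j).$$

We also need the quadratic forms $Q_j:=f_j^2-g_j^2=\lambda_ja_jc_j$ and

$$W_1:=-\frac{r^2}{1-r^2}(Q_1+Q_2),\qquad W_2:=W_1-Q_1,\qquad W_3:=W_2-Q_2=W_1/r^2.$$

**LEMMA 2.1.** *For $j=1,2$, we have $W_j\ge f_j^2$ and $W_{j+1}\ge g_j^2$.*

*Proof.* The two assertions are equivalent, since $W_{j+1}-g_j^2=W_j-f_j^2$. On inserting the definitions, they become, for $j=1$ and $j=2$ respectively,

$$g_1^2-r^{-2}f_1^2\ge Q_2,\qquad r^2g_2^2-f_2^2\ge Q_1.\tag{2.7}$$

The choice of $\lambda_2$ gives $\det Q_2=r^{-2}\det Q_1$. Hence the two sides of each inequality have the same negative determinant.

Up to sign, the set $\{Q_2\ge0\}$ is the cone spanned by $(1,\eta)$ and $(\eta,-\rho^2)$. There $-c_1/a_1\in[e_-,e_+]$, so $|f_1|\le r|g_1|$ by (2.6). Likewise, $\{Q_1\ge0\}$ is spanned up to sign by $(1,\mu)$ and $(1,\nu)$. There $-c_2/a_2\in[n_\nu,n_\mu]$, so $|f_2|\le r|g_2|$. Thus each left side in (2.7) is nonnegative wherever the right side is.

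Choose coordinates in which the right side is $XY$, and write the left side as $d_1X^2+d_2XY+d_3Y^2$. Then $d_1,d_3\ge0$, $d_2\ge-2\sqrt{d_1d_3}$, and $d_2^2-4d_1d_3=1$. Therefore $d_2=\sqrt{1+4d_1d_3}$ and $0\le d_2-1\le2\sqrt{d_1d_3}$, which proves (2.7). □

By the lemma, $g_j$ vanishes on the kernel of $W_{j+1}$. So there is $k_j\in\mathbb R^2$ for which the associated bilinear form satisfies $W_{j+1}(k_j,\cdot)=g_j$. From $g_j(k_j)^2\le W_{j+1}(k_j)=g_j(k_j)$ we get $W_{j+1}(k_j)\le1$. All these forms extend to pairs of vectors in $\mathbb C^n$ if products are read as $\mathrm{Re}\langle\cdot,\cdot\rangle$, and inequalities between them persist.

The method carries three pairs of vectors: $\mathbf p_{1,m}$ of the form $(\mathbf x,H\mathbf x-\mathbf b)$, $\mathbf p_{2,m}$ of the form $(\mathbf x,G\mathbf x)$, and an auxiliary pair $\mathbf w$. Initially, $\mathbf p_{1,0}=(\mathbf 0,-\mathbf b)$ and $\mathbf p_{2,0}=\mathbf w=(\mathbf 0,\mathbf 0)$. In half-step $j=1,2$ of step $m$, write $(\mathbf x^\pm,\mathbf y^\pm):=(\mathbf p_{j,m}\pm\gamma_j\mathbf p_{j,m-1})/(1\pm\gamma_j)$ and

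$$\begin{aligned}\tilde a_1&:=\mathbf y^+-\mu\mathbf x^+,&\tilde c_1&:=\nu\mathbf x^--\mathbf y^-&&(j=1),\\ \tilde a_2&:=\eta\mathbf x^--\mathbf y^+,&\tilde c_2&:=\rho^2\mathbf x^++\eta\mathbf y^-&&(j=2).\end{aligned}\tag{2.8}$$

Form $\tilde f_j,\tilde g_j$ from $\tilde a_j,\tilde c_j$ as $f_j,g_j$ were formed from $a_j,c_j$. The half-step is:

$$\text{determine }\mathbf p_{j,m}\text{ from }\tilde f_j=f_j(\mathbf w);\qquad\text{replace }\mathbf w\text{ by }\mathbf w':=\mathbf w+k_j\otimes(\tilde g_j-g_j(\mathbf w)).\tag{2.9}$$

The iterate is $\mathbf x_m:=(\tilde a_1+\tilde c_1)/(\nu-\mu)$.

**PROPOSITION 2.2.** *The scheme (2.9) is an alternating method and satisfies the error bound of Theorem 1.*

*Proof.* Let $\mathbf x$ be the first component of $\mathbf p_{j,m}$. It enters $\tilde f_1$ through a positive multiple of

$$\{\chi(H-\mu I)+\nu I-H\}\mathbf x=\frac{\beta-\alpha}{1-\omega_1\beta}(I-\omega_1F)\mathbf x.$$

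It enters $\tilde f_2$ through a positive multiple of $(\rho^2+\theta_2v_2)\mathbf x-(\theta_2-v_2)G\mathbf x$, that is, of $(I-\omega_2G)\mathbf x$. Hence one application of $\hat F$, respectively $\hat G$, yields both components of $\mathbf p_{j,m}$.

Let $\mathbf x^\star:=A^{-1}\mathbf b$. Subtracting $(\mathbf x^\star,G\mathbf x^\star)=(\mathbf x^\star,H\mathbf x^\star-\mathbf b)$ from all pairs gives the same recursion with $\mathbf b=\mathbf 0$. We keep the notation for these errors and set

$$D_{1,m}:=\frac{\langle(H-\mu I)\mathbf x,(\nu I-H)\mathbf x\rangle}{1-\gamma_1^2},\qquad D_{2,m}:=\frac{\lambda_2\eta\,(\rho^2\|\mathbf x\|^2-\|G\mathbf x\|^2)}{1-\gamma_2^2}.$$

Both are nonnegative Hermitian forms in $\mathbf x$. For $j=2$ we have $\mathrm{Re}\langle\mathbf x^+,\mathbf y^+\rangle=\mathrm{Re}\langle\mathbf x^-,\mathbf y^-\rangle=0$. Expanding (2.8) therefore gives, for both $j$,

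$$\|\tilde f_j\|^2-\|\tilde g_j\|^2=\lambda_j\mathrm{Re}\langle\tilde a_j,\tilde c_j\rangle=D_{j,m}-\gamma_j^2D_{j,m-1}.\tag{2.10}$$

By the properties of $k_j$,

$$\begin{aligned}W_{j+1}(\mathbf w')&\le W_{j+1}(\mathbf w)+\|\tilde g_j\|^2-\|g_j(\mathbf w)\|^2\\&=W_j(\mathbf w)-\|\tilde f_j\|^2+\|\tilde g_j\|^2\le W_j(\mathbf w)-D_{j,m}+r^2D_{j,m-1}.\end{aligned}$$

Let $V_m:=W_3(\mathbf w)+D_{1,m}+D_{2,m}$ at the end of step $m$. Since $W_1=r^2W_3$, the two half-steps give $V_m\le r^2V_{m-1}$. By Lemma 2.1 and (2.10), both $\|\tilde f_1\|^2$ and $\|\tilde g_1\|^2$ are at most $r^2V_{m-1}\le r^{2m}V_0$ in step $m$. The error of $\mathbf x_m$ is a fixed linear combination of $\tilde f_1$ and $\tilde g_1$. Finally, $V_0=O(\|\mathbf b\|^2)$, because $\|\mathbf x^\star\|\le\|\mathbf b\|/\mu$. □

For the lower bound, we replace $H$ and $G$ by rational matrix functions of a variable $s$. We put $F:=I-H$ and $A:=H-G$, and we define $\hat F,\hat G$ by (1.6).

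**LEMMA 2.3.** *Suppose that $N\times N$ rational matrix functions $H$ and $G$ have the following properties.*

(a) *For imaginary $s$, $H(s)$ is Hermitian with spectrum in $[\mu,\nu]$, and $G(s)$ is skew-Hermitian with norm at most $\rho$.*

(b) *In $\mathrm{Re}\,s>0$, the only possible pole of $\hat F$ or $\hat G$ is a simple pole at $s=1$. For some constant orthogonal projection $P$, both $\hat FP$ and $(I-P)\hat G$ are regular there.*

(c) *At some $s_0\in\{q,1/q\}$, $H$ is regular, and there is $\xi\ne0$ such that $\zeta:=H(s_0)\xi$ satisfies $\hat G(s_0)(\xi-\omega_2\zeta)=\zeta$.*

*Then $\kappa(\omega_1,\omega_2)\ge r$.*

*Proof.* Put $s=(z+1)/(z-1)$, and let the functions act by multiplication on the $\mathbb C^N$-valued $L^2$ space of the circle $|z|=1$. The half-plane $\mathrm{Re}\,s>0$ corresponds to $|z|>1$, the point $s=1$ to $z=\infty$, and $s_0$ to one of $z=\pm1/r$.

Let $\mathcal L_j$ consist of the functions whose Fourier coefficients vanish beyond index $j$, and let $\mathcal U_j:=P\mathcal L_{j+1}+(I-P)\mathcal L_j$. Then $\mathcal U_j\subseteq\mathcal L_{j+1}\subseteq\mathcal U_{j+1}$. By (b), $\hat F\mathcal U_j\subseteq\mathcal L_{j+1}$ and $\hat G\mathcal L_{j+1}\subseteq\mathcal U_{j+1}$. For a constant vector $\mathbf b$, enlarge $\mathrm{span}\{\mathbf b\}$ alternately by its images under $\hat F$ and $\hat G$, $m$ times each. The resulting finite-dimensional space $\mathcal V_m$ lies in $\mathcal L_{m+1}$.

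The function $K:=(I-\omega_2G)^{-1}A=(I+\omega_2\hat G)H-\hat G$ is regular at $s_0$, and $K(s_0)\xi=0$. Since $K^{-1}=A^{-1}(I-\omega_2H)+\omega_2I$, the function $A^{-1}$ has a pole at $s_0$. Choose a constant unit vector $\mathbf b$ such that $\mathbf x^\star:=A^{-1}\mathbf b$ has this pole. The Cauchy–Hadamard formula, applied to the Laurent series of $\mathbf x^\star$ near $|z|=1$, gives

$$\limsup_{m\to\infty}\ \mathrm{dist}(\mathbf x^\star,\mathcal V_m)^{1/m}\ge r.$$

It remains to realize each of these distances in $\mathcal A$. Compress $F$ and $G$ orthogonally to $\mathcal V_m+\mathrm{span}\{\mathbf x^\star\}$. This preserves (1.2) and the equation $A\mathbf x^\star=\mathbf b$. It also preserves $\mathcal V_m$: the relation $\mathbf y=\hat F\mathbf u$ means $\mathbf y=F(\mathbf u+\omega_1\mathbf y)$, which survives when $\mathbf u$ and $\mathbf y$ lie in the subspace, and similarly for $\hat G$.

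Now append to $B=F+G$ a diagonal block with entries in $[\alpha,\beta]+i[-\rho,\rho]$ so that the trace vanishes, and extend $\mathbf b$ by zeros. A matrix of trace zero is unitarily similar to one with zero diagonal (cf. [8]). This yields a system in $\mathcal A$ for which every alternating method has $\mathbf x_m$ in the image of $\mathcal V_m$. □

*Proof of Theorem* 1. By Proposition 2.2, it suffices to produce functions as in Lemma 2.3. Call $u_j$ *active* if $u_j(\eta)=q$. We have $u_1'>0$ and $u_2'<0$, while $u_3'$ has the sign of

$$\Delta:=\frac1{(\mu-\eta)(\nu-\eta)}-\frac{\rho^2}{(\rho^2+\mu\eta)(\rho^2+\nu\eta)}.$$

Moreover, $\varepsilon_t'=(t-\eta)(\rho^2-\eta n_t)/(\rho^2+\eta^2)^2$, and by (2.2), $ds_t/d\varepsilon_t$ has the sign of $1-s_t$. Hence the derivative of an active $u_4$ (with $t=\mu$) or $u_5$ (with $t=\nu$) has the sign of $\eta n_t-\rho^2$.

We use the three functions

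$$H_1(s):=\frac{\nu-\chi\mu s^2}{1-\chi s^2},\qquad H_2(s):=H_1(1/s),\qquad H_3(s):=\mu I+\frac{\nu-\mu}{1-s^2}\begin{bmatrix}1&-s\\s&-s^2\end{bmatrix}.$$

Each satisfies the condition on $H$ in (a), and its $\hat F$ has at most simple poles at $\pm1$. Indeed, $H_1$ is a convex combination of $\mu$ and $\nu$ for imaginary $s$, and its $\hat F$ equals $(\alpha-\chi\beta s^2)/((1-\omega_1\alpha)(1-s^2))$. The matrix $(H_3-\mu I)/(\nu-\mu)$ is idempotent, and Hermitian for imaginary $s$, so its $\hat F$ is an affine function of it.

Suppose first that $\eta>0$. Put $\eta^*:=-\rho^2/\eta$, so that $e_-=(\nu-\eta^*)/(\mu-\eta^*)$. If $u_j$ is active and $j\le3$, there are a real vector $\xi\ne0$ and a diagonal matrix $D$ with entries in $\{\eta,\eta^*\}$ such that

$$H_j(q)\xi=D\xi,\qquad\mathrm{sign}(\xi^TD\xi)=\mathrm{sign}\,u_j'(\eta).\tag{2.11}$$

For $j=1$ we have $H_1(q)=\eta$, and for $j=2$ we have $H_2(q)=\eta^*$. For $j=3$, take $D=\mathrm{diag}(\eta,\eta^*)$ and $\xi=(1/(\mu-\eta),\,q/(\mu-\eta^*))^T$. Then $e_+=q^2e_-$ gives $H_3(q)\xi=\mu\xi-(1,q)^T=D\xi$ and $\xi^TD\xi=\eta e_+\Delta$. Replacing $s$ by $1/s$ moves (2.11) to the point $1/q$ when needed.

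If real vectors satisfy $\xi^T\zeta=0$ and $\|\zeta\|\le\rho\|\xi\|$, then

$$G_0:=(\zeta\xi^T-\xi\zeta^T)/\|\xi\|^2\qquad(G_0:=0\text{ if }\xi=0)\tag{2.12}$$

is skew-Hermitian, has norm at most $\rho$, and maps $\xi$ to $\zeta$. This applies to $\zeta=D\xi$ whenever $\xi^TD\xi=0$, because $D^2=(\eta+\eta^*)D+\rho^2I$.

Since $\eta$ is an interior minimizer, either an active derivative vanishes or two active derivatives have opposite signs. The two values of $\Psi$ in (2.5) differ by strict monotonicity, so $u_4$ and $u_5$ are not both active. This leaves Cases 1–3 below.

*Case* 1: *$u_3$ is active with $u_3'=0$, or two of $u_1,u_2,u_3$ are active with derivatives of opposite signs.* Let $H$ be $H_3$, or the direct sum of the two functions $H_j$. In the latter event, scale the two vectors in (2.11) so that $\xi^TD\xi=0$ for their direct sum. Take $G=G_0$, $P=0$, and $s_0=q$.

*Case* 2: *$u_4$ or $u_5$ is active with zero derivative.* For the corresponding $t$, put $s_0:=s_t$, $\theta:=n_t/s_0$, and $v:=\eta s_0$. Then $\theta v=\rho^2$. The function $T(s):=(\theta s-v/s)/(2\rho^2)$ is imaginary with $|T|\ge1/\rho$ on the imaginary axis. By (2.4), $T(1)=\omega_2$ and $T(s_0)=1/t$. Take $H=t$, $G=1/T$, and $P=\xi=1$. Conditions (a)–(c) hold, since

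$$\hat G=\frac1{T-\omega_2}=\frac{2\rho^2s}{(s-1)(\theta s+v)}.$$

*Case* 3: *some $u_j$ with $j\le3$ and one of $u_4,u_5$ are active, with derivatives of opposite signs.* Let $t$ correspond to the latter function. Put $(\hat\eta,s_0):=(\eta,s_t)$ if $\eta n_t<\rho^2$, and $(\hat\eta,s_0):=(\eta^*,1/s_t)$ otherwise. Let $\theta:=n_t(\hat\eta)/s_0$ and $v:=\hat\eta s_0$. The formulas (2.1) give $n_t(\eta^*)=-\rho^2/n_t(\eta)$ and $\varepsilon_t(\eta^*)=-1-\varepsilon_t(\eta)$. In either event, therefore, (2.2) and (2.4) yield

$$\Psi(\theta,v)=\omega_2,\qquad\Psi(\theta s_0,\hat\eta)=1/t,\qquad0<\theta v<\rho^2.$$

Define

$$T(s):=\begin{bmatrix}\omega_2s&k(s+1)\\k(s-1)&ds\end{bmatrix},\qquad d:=-\frac{\theta+v}{\rho^2-\theta v},\qquad k:=\sqrt{\frac{\rho^2+v^2}{\rho^4-\theta^2v^2}}.$$

With $p:=(\rho^2+\theta^2)/(\rho^4-\theta^2v^2)>0$, substitution shows that

$$k^2-\omega_2d=p,\qquad\omega_2+d=-2vp,\qquad k^2-\rho^{-2}=v^2p/\rho^2.$$

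For real $y$, the matrix $-iT(iy)$ is Hermitian, and its characteristic polynomial takes the values $-p(y\mp v/\rho)^2\le0$ at $\pm1/\rho$. One eigenvalue is thus at least $1/\rho$ and the other at most $-1/\rho$. Hence $T^{-1}$ satisfies the condition on $G$ in (a). Its transform (1.6) is

$$(T-\omega_2I)^{-1}=\frac{-1}{(s-1)(ps+\omega_2^2+k^2)}\begin{bmatrix}ds-\omega_2&-k(s+1)\\-k(s-1)&\omega_2(s-1)\end{bmatrix}.\tag{2.13}$$

In $\mathrm{Re}\,s>0$ this has only a simple pole at $1$, which is absent from the second row. Furthermore, the diagonal entries of $M:=T(s_0)-\mathrm{diag}(1/t,1/\hat\eta)$ are

$$-\frac{(s_0^2-1)\hat\eta}{\rho^2+\theta v}\ne0\qquad\text{and}\qquad-\frac{\rho^2+v^2}{\hat\eta(\rho^2-\theta v)}.$$

Their product is $k^2(s_0^2-1)$. So $M$ is singular, and its null vector has a nonzero second component.

Now take $H_j,\xi,D$ as in (2.11), at the point $s_0$. By assumption, $\xi^TD\xi$ has the sign of $\hat\eta$. Append a coordinate on which $H_j=\mu$, $\xi=0$, and $D=\hat\eta$. A constant rotation of the two coordinates on which $D=\hat\eta$ leaves $D$ unchanged. After such a rotation and a permutation, we may assume that

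$$\xi=(\xi_1,\tilde\xi),\qquad D=\hat\eta\oplus\tilde D,\qquad\xi_1\ne0,\qquad\tilde\xi^T\tilde D\tilde\xi=0.$$

Let $G_0$ be the matrix (2.12) for $\tilde\xi$ and $\tilde D\tilde\xi$. Prepend one more coordinate, let $P$ project onto it, and set

$$H:=t\oplus H_j,\qquad G:=T^{-1}\oplus G_0.$$

Then (a) holds, and (b) follows from (2.13). Scale the null vector of $M$ to have the form $(t\xi_0,\hat\eta\xi_1)^T$. The matrix $T(s_0)$ maps it to $(\xi_0,\xi_1)^T$, so (c) holds for the vector $(\xi_0,\xi_1,\tilde\xi)$.

*Case* 4: *$\eta=0$.* Here $\omega_2>0$, and some active function has a nonnegative right derivative. It can only be $u_1$ or $u_3$. If it is $u_1$, then $H_1(q)=0$, and we take $H=H_1$ and $G=0$. If it is $u_3$, then $q^2=\nu/\mu$, and $\Delta\ge0$ means $\mu\nu\le\rho^2$. Since $H_3(q)(1,0)^T=(0,-\sqrt{\mu\nu})^T$, we may take $H=H_3$ and $G$ from (2.12). In both events, $P=0$ and $s_0=q$. □

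## 3. The Hermitian splitting.

The number $\kappa^h(\omega):=\kappa(\omega,0)$ is the best factor obtainable from the solves and products of (1.3). To describe it, let $\chi=(1-\omega\alpha)/(1-\omega\beta)$, which increases with $\omega$, and put

$$R:=\sqrt{\mu^2+\rho^2},\qquad q_1:=\frac{\rho+R}{\mu},\qquad\eta_1:=\frac\rho{q_1},\qquad\varphi(\eta):=\frac{\rho^2+\mu\eta}{\eta(\mu-\eta)},$$

$$\chi_-:=\frac{\nu-\rho/q_1}{Rq_1},\qquad\chi_+:=\frac{q_1(\nu+\rho q_1)}{R}.\tag{3.1}$$

Note that $\kappa(\Omega_1)=(q_1-1)/(q_1+1)$.

**THEOREM 2.** *Let $0<\omega<1/\beta$.*

(i) *If $\chi_-\le\chi\le\chi_+$, then $\kappa^h(\omega)=\kappa(\Omega_1)$. These $\omega$ form an interval with $1$ in its interior.*

(ii) *Otherwise, $\kappa^h(\omega)=(q-1)/(q+1)>\kappa(\Omega_1)$ with $q^2=\varphi(\eta)$. Here $\eta$ is the unique root of*

$$\begin{aligned}\eta(\nu-\eta)&=\chi(\rho^2+\mu\eta)&&\text{in }(0,\eta_1),&&\text{if }\chi<\chi_-,\\ \rho^2+\nu\eta&=\chi\eta(\mu-\eta)&&\text{in }(\eta_1,\mu),&&\text{if }\chi>\chi_+.\end{aligned}$$

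(iii) *If $\omega\ne1$, then $\kappa(\Omega_\omega)>\kappa^h(\omega)\ge\kappa(\Omega_1)$.*

*Proof.* For $\omega_2=0$ we have $u_4^2=\varphi$, $u_5<1$, and $u_3^2=\varphi\,\eta(\nu-\eta)/(\rho^2+\nu\eta)<\varphi$. Theorem 1 therefore gives

$$q^2=\min_{0<\eta<\mu}\max\{\varphi,\ e_+/\chi,\ \chi/e_-\}.\tag{3.2}$$

The function $\varphi=\rho^2/(\mu\eta)+R^2/(\mu(\mu-\eta))$ is strictly convex, with minimum $q_1^2$ at $\eta_1$. At that point, $e_+=q_1^2\chi_-$ and $e_-=\chi_+/q_1^2$. Hence $q\ge q_1$, with equality precisely when $\chi_-\le\chi\le\chi_+$. At $\eta_1$ we also have $e_-<\nu/\mu<e_+<q_1^2e_-$, so that $\chi_-<\nu/\mu<\chi_+$. As $\chi=\nu/\mu$ for $\omega=1$, this proves (i).

On $(0,\eta_1]$, the quotient $e_+/\varphi$ increases from $0$ to $\chi_-$. If $\chi<\chi_-$, there is thus exactly one point in $(0,\eta_1)$ with $e_+/\chi=\varphi$. There $\chi/e_-=u_3^2/\varphi<1$. To its left $\varphi$ is larger, and to its right $e_+/\chi$ is larger, so this point minimizes (3.2). If $\chi>\chi_+$, the same argument applies to $\varphi e_-$, which increases from $\chi_+$ to $\infty$ on $[\eta_1,\mu)$. This proves (ii).

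For (iii), put $\mu_0:=\min\{\mu,\nu/\chi\}$, $\ell:=|\nu/\chi-\mu|>0$, and $R_0:=\sqrt{\mu_0^2+\rho^2}$. The map $z\mapsto(1-\omega\beta)(1-z)/\omega-\mu_0$ sends $1$ to $-\mu_0$ and $\Omega_\omega$ to $[0,\ell]+i[-\rho,\rho]$. This rectangle contains the set $[0,\ell]\cup i[-\rho,\rho]$. The function $\sqrt{z^2+\rho^2}$ maps the exterior of that set conformally onto the exterior of $[-\rho,\sqrt{\ell^2+\rho^2}]$ and sends $-\mu_0$ to $-R_0$. Monotonicity of $\kappa(\Omega)$ and the Chebyshev factor of an interval give

$$\kappa(\Omega_\omega)\ge\frac{\hat q-1}{\hat q+1},\qquad\hat q^2:=\frac{\sqrt{\ell^2+\rho^2}+R_0}{R_0-\rho}.\tag{3.3}$$

Since $(R_0+\rho)/\mu_0\ge q_1$, we have $\hat q^2>q_1^2$ and $\hat q^2>q_1(\ell+R_0)/\mu_0$. Now evaluate the three terms of (3.2) at $\eta_1$, where $\varphi=q_1^2$. If $\omega<1$, then $\chi/e_-<q_1^2$, and

$$e_+/\chi<q_1\nu/(\chi R)=q_1(\ell+\mu)/R<\hat q^2.$$

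If $\omega>1$, then $e_+/\chi<q_1^2$, and

$$\chi/e_-<q_1R\chi/\nu=q_1R/\mu_0\le q_1(\ell+R_0)/\mu_0<\hat q^2.$$

In both cases $q<\hat q$. □

Part (iii) contains (1.5). Part (i) shows that the solves with $H$ can be replaced, at no loss in the worst-case factor, by solves with any $I-\omega F$ for which $\chi_-\le\chi\le\nu/\mu$. Since

$$\chi_-<\frac\nu\mu\cdot\frac{\mu^2}{R(R+\rho)},$$

these matrices can be much better conditioned than $H$ when $\rho\gg\mu$. By (ii), the threshold $\chi_-$ cannot be lowered.

*Example* 3.1. Let $\beta=-\alpha=0.99$ and $\rho=0.024$. Then $q_1=5$ and $\kappa(\Omega_1)=2/3$, and the optimal factors are $0.8859\cdots\le\omega\le1.0051\cdots$. At the left endpoint $\chi=15.27\cdots$, whereas $\nu/\mu=199$. Table 1 lists further values.

TABLE 1

| $\omega$ | $\chi$ | Lower bound (3.3) for $\kappa(\Omega_\omega)$ | $\kappa^h(\omega)$ |
|---|---|---|---|
| 0.5 | 2.96 | 0.898 | 0.791 |
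| 0.8 | 8.62 | 0.835 | 0.696 |
| 0.9 | 17.35 | 0.782 | 0.667 |
| 1 | 199 | 0.667 | 0.667 |
| 1.005 | 395.0 | 0.813 | 0.667 |
| 1.009 | 1833.9 | 0.957 | 0.782 |

## 4. The skew-Hermitian splitting.

For (1.4), the analysis in [7, §3] uses $\omega_0:=2/(\mu+\nu)$. It encloses the eigenvalues in two tangent disks of radius $c:=(\nu-\mu)/(2(\nu+\mu))$. The best polynomial acceleration for this enclosure has the factor $\tan(\pi c/2)$, and the hybrid scheme of [7, Prop. 3.2] comes close to it. We compare these values with $\kappa^s(\omega):=\kappa(0,\omega)$.

**PROPOSITION 4.1.** *For $\omega>0$,*

$$\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}\le\kappa^s(\omega)\le\max\left\{\frac{1-\omega\mu}{1+\omega\mu},\ \frac{\omega\nu-1}{\omega\nu+1}\right\}.$$

*Equality holds on the left if and only if $\omega=\omega_*:=1/\sqrt{\mu\nu}$. The right side is the limit of $\kappa^s(\omega)$ as $\rho\to\infty$.*

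*Proof.* Here $\chi=1$, so $u_2\le1$ and $u_3\le u_1$. Thus $q=\min_\eta\max\{\sqrt{e_+},s_\mu,1/s_\nu\}$. At $\eta=0$, the three terms are $\sqrt{\nu/\mu}$, $1/(\omega\mu)$, and $\omega\nu$, and the first is the geometric mean of the other two. For $\eta>0$ we have $e_+>\nu/\mu$. This gives both inequalities and the case of equality. The limit follows because $\varepsilon_t\to0$, uniformly in $\eta$, as $\rho\to\infty$. □

The right side is the bound of [2] for the HSS iteration with shift $1/\omega$. Here it is achieved with a product in place of the Hermitian solve. For $\omega=\omega_0$ it equals $c/(1-c)$. The second and third columns of Table 2 are taken from [7].

TABLE 2

| $c$ | Hybrid scheme | $\tan(\pi c/2)$ | Upper bound for $\kappa^s(\omega_0)$ | $\kappa^s(\omega_*)$ |
|---|---|---|---|---|
| 0.2 | 0.3324 | 0.3249 | 0.2500 | 0.2087 |
| 0.4 | 0.7348 | 0.7265 | 0.6667 | 0.5000 |
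| 0.45 | 0.8595 | 0.8541 | 0.8182 | 0.6268 |
| 0.495 | 0.9851 | 0.9844 | 0.9802 | 0.8676 |

## 5. An example.

Let $\tau>0$ be fixed, and discretize the Dirichlet problem for $-\Delta u+\tau u_x=f$ on the unit square by central differences with mesh size $h$ (cf. [7, §4]). After scaling the diagonal to $I$, we may take

$$\beta=-\alpha=\cos(\pi h),\qquad\rho=(\tau h/4)\cos(\pi h).$$

As $h\to0$, we find $q_1\sim\tau/(\pi^2h)$, $\chi_-\to8\pi^2/\tau^2$, and $\chi_+\to\infty$.

Fix any $\omega\in(0,1)$ with $(1+\omega)/(1-\omega)>8\pi^2/\tau^2$. For small $h$, Theorem 2 gives

$$\kappa^h(\omega)=\kappa(\Omega_1)=1-\frac{2\pi^2}{\tau}h+o(h).$$

The matrix $I-\omega F$ has condition number below $(1+\omega)/(1-\omega)$ for all $h$, while that of $H$ grows like $h^{-2}$. For the same $\omega$, the quantity $\hat q^2$ in (3.3) has exact order $h^{-3}$, and so $1-\kappa(\Omega_\omega)=O(h^{3/2})$. The rate of convergence guaranteed by (2.9) therefore exceeds the best rate based on $\Omega_\omega$ by a factor of order at least $h^{-1/2}$, with the same solves and products per step.

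This comparison concerns guarantees derived from $\alpha$, $\beta$, and $\rho$ alone. Additional spectral information about a particular matrix can lead to faster methods (cf. [7, Ex. 2.1]).
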